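# A Convex Combination of HS and FR Methods Can Be Slower Than Both

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a convex combination of the Hestenes-Stiefel (HS) and Fletcher-Reeves (FR) parameters inherits the speed of at least one of the two methods. Without restarts, the answer is no. We take convex quadratics in $n\ge3$ variables with one large eigenvalue $\kappa$ and a fixed generic initial gradient. The first step is too long by a fixed, arbitrarily small fraction, and all later line searches are exact. Then HS and FR both reach accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. Every convex combination whose weights stay away from $0$ and $1$ needs $\Theta(\kappa\log(1/\varepsilon))$ iterations, however the weights are chosen.

We also give a remedy. On any strictly convex quadratic, with exact line searches and an initial angle bounded away from $\pi/2$, capping the combination to $[0,\beta_k^{FR}]$ gives $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations for all weights.

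**Keywords**

Conjugate gradient method; Convex combination; Rate of convergence; Condition number.

2020 Mathematics Subject Classification: 90C30, 65K05.

## 1. Introduction

A conjugate gradient method for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ has the form

$$x_{k+1}=x_k+t_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$ and, normally, $d_0=-g_0$. With $y_k=g_{k+1}-g_k$, two classical parameters are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}\quad[9],\qquad \beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\quad[6]. \tag{1.2}$$

Hybrid methods try to unite the advantages of two such parameters. Touati-Ahmed and Storey [15], Hu and Storey [10], and Gilbert and Nocedal [7] use $\beta_k^{FR}$ as a bound on another parameter, in order to obtain global convergence. Andrei [1], [2] uses convex combinations. Djordjevic [5] combines the two parameters (1.2), with a weight derived from the Newton direction and with the restart test of Powell [14].

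On a strictly convex quadratic, with $d_0=-g_0$ and exact line searches, all these methods are the linear conjugate gradient method. Its iteration count is at most proportional to the square root of the condition number $\kappa$. The methods separate after a single inexact step, or when the iterates enter a quadratic region from outside.

Crowder and Wolfe [3] showed that convergence on a quadratic can be merely linear after a nonstandard start. Powell [13] proved that it is then either finite or only linear. He also observed [14] that FR can keep a bad angle between $d_k$ and $-g_k$ forever. For nonquadratic strongly convex functions, poor worst-case behavior of the individual methods is described by Nemirovsky and Yudin [12] and by Das Gupta, Freund, Sun and Taylor [4].

These results do not compare a combination with its components. Here we consider the following question.

*If HS and FR are both fast on a given quadratic from a given start, is their convex combination fast as well?*

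We have not found this question in the literature. Our main result, Theorem 4.1, answers it negatively for the unrestarted method. On the same problem, and after the same line search error, HS and FR keep the order $\sqrt\kappa$. All weights bounded away from $0$ and $1$ give exactly the order $\kappa$, which is the worst-case order of steepest descent. Theorem 3.1 shows that, with exact line searches, the restriction $0\le\beta_k\le\beta_k^{FR}$ prevents this loss on every strictly convex quadratic.

## 2. Convex Combination

The parameter under study is

$$\beta_k=(1-\theta_k)\beta_k^{HS}+\theta_k\beta_k^{FR},\qquad 0\le\theta_k\le1. \tag{2.1}$$

The weights may depend on the iterates in any way. From now on,

$$f(x)=\tfrac12x^TAx,\qquad 0\prec\ell I\preceq A\preceq LI,\qquad \kappa=L/\ell,\qquad E_k=2f(x_k).$$

An exact line search always produces a pair with $g^Td=-\|g\|^2$. By an *exact run* we mean the iteration (1.1), with exact line searches and no restarts, started from any pair with $g_0^Td_0=-\|g_0\|^2<0$. If a gradient vanishes, the run stops and all later $E_k$ are taken to be zero.

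We denote

$$h_k=\frac1{\|g_k\|^2},\qquad p_k=h_kd_k,\qquad \tau_k=\frac1{p_k^TAp_k},\qquad r_k=\frac{\beta_k}{\beta_k^{FR}}.$$

In an exact run, $g_k^Tp_k=-1$, $g_{k+1}^Tp_k=0$, and

$$x_{k+1}=x_k+\tau_kp_k,\qquad p_{k+1}=r_kp_k-h_{k+1}g_{k+1},\qquad E_{k+1}=E_k-\tau_k. \tag{2.2}$$

We measure the disagreement between HS and FR by

$$w_k=\frac{\beta_k^{FR}-\beta_k^{HS}}{t_k}=\frac{g_{k+1}^Tg_k}{\tau_k}=h_k(d_k+g_k)^TAd_k. \tag{2.3}$$

Then (2.1) becomes

$$r_k=1-(1-\theta_k)h_{k+1}\tau_kw_k. \tag{2.4}$$

**Lemma 2.1.** In an exact run with the parameter (2.1),

$$w_{k+1}=\theta_kr_kw_k. \tag{2.5}$$

**Proof.** We have $d_{k+1}+g_{k+1}=r_kp_k/h_{k+1}$ and $Ap_k=y_k/\tau_k$. So $w_{k+1}=r_k\,y_k^Tp_{k+1}/(h_{k+1}\tau_k)$. By (2.2) and (2.4),

$$y_k^Tp_{k+1}=r_k-1+h_{k+1}\tau_kw_k=\theta_kh_{k+1}\tau_kw_k.\qquad\square$$

The next lemma says that a run with $w_0\le0$ cannot recover once it has become slow.

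**Lemma 2.2.** Consider an exact run with the parameter (2.1) and $w_0\le0$. Then, for all $k$,

$$w_k\le0,\qquad r_k\ge1,\qquad E_{k+1}\le(1-1/\kappa)E_k.$$

Put $S_k=\ell E_k\|p_k\|^2$. If $S_N>4$ for some $N$, then

$$E_{k+1}\ge(1-4/S_N)E_k\qquad\text{for all }k\ge N. \tag{2.6}$$

**Proof.** The first two inequalities follow from (2.4) and (2.5) by induction. Since $g_{k+1}^Tg_k\le0$,

$$\tau_k=y_k^TA^{-1}y_k\ge\|y_k\|^2/L\ge\|g_k\|^2/L\ge E_k/\kappa,$$

which is the third one.

Now let $K_k=S_k+\ell x_k^Tp_k$, so that $|K_k-S_k|\le\sqrt{S_k}$. From (2.2) we get

$$K_k=\ell\left(E_{k+1}\|p_k\|^2+x_{k+1}^Tp_k\right),\qquad K_{k+1}=\ell\left(r_k^2E_{k+1}\|p_k\|^2+r_kx_{k+1}^Tp_k\right).$$

Hence $K_{k+1}\ge r_kK_k$. If $S_N>4$, then $K_k\ge K_N\ge S_N/2>2$ for $k\ge N$. This forces $S_k>1$, and therefore $S_k\ge K_k/2\ge S_N/4$. Finally, $\tau_k\le1/(\ell\|p_k\|^2)=E_k/S_k$. $\square$

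Section 3 proves the upper bound for HS, FR and the capped combination. Section 4 proves the main result. Section 5 treats an explicit example, and then the weight and the restart test used in [5].

## 3. A Capped Hybrid Conjugate Gradient Algorithm

The following method applies the bounds of [10], [15] to the parameter (2.1).

**Capped method**

Step 1. Take $x_0$ and a descent direction $d_0$, and put $k=0$.

Step 2. Find $t_k$ by a line search, and put $x_{k+1}=x_k+t_kd_k$. Stop if $g_{k+1}=0$.

Step 3. Choose any $\theta_k\in[0,1]$, and let $\beta$ be the value (2.1).

Step 4. Put $\beta_k=\max\{0,\min\{\beta,\beta_k^{FR}\}\}$ and $d_{k+1}=-g_{k+1}+\beta_kd_k$.

Step 5. Increase $k$ by one and return to Step 2.

Step 4 can only move $\beta$ toward $\beta_k^{FR}$. So the capped parameter again has the form (2.1), with a weight that is at least as large.

Fix $\varphi\in(0,\pi/2)$ and denote

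$$q=\frac{1+\sin\varphi}{1-\sin\varphi},\qquad \varrho=\frac{q\sqrt\kappa-1}{q\sqrt\kappa+1}.$$

**Theorem 3.1.** Consider an exact run with the parameter (2.1), in which the angle between $d_0$ and $-g_0$ is at most $\varphi$. Suppose that $0\le\beta_k\le\beta_k^{FR}$ for all $k\ge1$. Then

$$f(x_N)\le4M^4\varrho^{2(N-1)}f(x_1),\quad N\ge1,\qquad\text{where}\quad M=1+\frac{4\kappa\sin\varphi}{\varrho^2\cos^2\varphi}. \tag{3.1}$$

For HS and for FR, the condition on $\beta_k$ holds automatically, and (3.1) holds with $M=1$.

As $\varphi\to0$, $\varrho$ tends to the classical Chebyshev factor. For $\kappa=1$ it equals $\sin\varphi$, which is the exact rate of FR in the example of [14].

We need two lemmas. They compare the run with a tridiagonal problem whose spectrum lies in $[\ell/q,qL]$. Such a comparison is in the spirit of Greenbaum's analysis of rounding errors [8]. The resolvent expression below is related to the integrals of the discrete Neumann system; see Moser and Veselov [11].

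Let $(\zeta,s)$ be either $(\ell/q,1)$ or $(qL,-1)$. In both cases $s(A-\zeta I)^{-1}\succ0$. Define

$$\Phi(g,p,m)=(mg+\zeta p)^T(A-\zeta I)^{-1}(mg+\zeta p)+\zeta\|p\|^2-m.$$

We call $m\in\mathbb R$ a *certificate* for $(g,p)$ if $s\Phi(g,p,m)\le0$.

**Lemma 3.1.**

(a) Let $g^Tp=0$, and let $m$ be a certificate for $(g,p)$. Then $sm\ge0$, and $rm$ is a certificate for $(g,rp)$ whenever $0\le r\le1$. If $g\ne0$ and $h=\|g\|^{-2}$, then $m+\zeta h$ is a certificate for $(g,p-hg)$.

(b) Let $g^Tp=-1$, and let $m$ be a certificate for $(g,p)$. Then $m>0$. Put $\tau=1/(p^TAp)$, $g^+=g+\tau Ap$ and $z=1/m-\tau$. Then $sz\ge0$. If $g^+\ne0$, then $z\neq0$ and $1/z$ is a certificate for $(g^+,p)$.

(c) If $g\ne0$, $g^Tp=0$ and $\|g\|\|p\|\le\tan\varphi$, then $(g,p)$ has a certificate.

**Proof.** For $s=1$ we have $\Phi\ge\zeta\|p\|^2-m$. For $s=-1$, the relation $(\zeta I-A)^{-1}\succ I/\zeta$ gives

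$$\Phi\le-m^2\|g\|^2/\zeta-m(1+2g^Tp),$$

and it gives $\Phi(g,p,0)<0$ when $p\ne0$. These facts prove the claims about the sign of $m$ in (a) and (b).

The rest of (a) follows from

$$\Phi(g,rp,rm)=r^2\Phi(g,p,m)-r(1-r)m,\qquad \Phi(g,p-hg,m+\zeta h)=\Phi(g,p,m).$$

For (b), put

$$\Psi(g,z)=(g+\zeta zp)^T(A-\zeta I)^{-1}(g+\zeta zp)+\zeta z^2\|p\|^2-z.$$

This equals $z^2\Phi(g,p,1/z)$ for $z\ne0$. Let $v=g+\zeta p/m$. Then $g^++\zeta zp=v+\tau(A-\zeta I)p$, so

$$\Psi(g^+,z)-\Psi(g,1/m)=2\tau v^Tp+\tau^2p^T(A-\zeta I)p+\zeta\Big(\tau^2-\frac{2\tau}m\Big)\|p\|^2+\tau=0.$$

Thus $s\Psi(g^+,z)\le0$. If $z=0$, this forces $g^+=0$. If $z\ne0$, then $1/z$ is a certificate for $(g^+,p)$, and $sz>0$ by (a).

In (c), take $m=0$ if $p=0$. Otherwise, $\Phi$ is a quadratic polynomial in $m$. With $Y=\zeta(A-\zeta I)^{-1}$, its discriminant is

$$(1-2g^TYp)^2-4\,(g^TYg)\,p^T(I+Y)p.$$

For $s=1$, put $Q=Y$, $v_1=g/\|g\|$ and $v_2=p/\|p\|$. For $s=-1$, put $Q=-I-Y$ and interchange $v_1$ and $v_2$. In both cases $0\preceq Q\preceq bI$, where $b=1/(q-1)$. Write $Q_{ij}=v_i^TQv_j$. The discriminant is nonnegative provided that

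$$2\|g\|\|p\|\left(|Q_{12}|+\sqrt{Q_{11}(1+Q_{22})}\right)\le1.$$

Since $bI-Q\succeq0$ and $v_1^Tv_2=0$, we have $|Q_{12}|\le\sqrt{(b-Q_{11})(b-Q_{22})}$. By the Cauchy-Schwarz inequality, the bracket is at most $\sqrt{b(1+b)}=1/(2\tan\varphi)$. So $\Phi$ has a real zero, which is a certificate. $\square$

**Lemma 3.2.** In an exact run, let $j<N$ and $g_N\ne0$. Suppose that $(g_j,p_j+h_jg_j)$ has a certificate for each of the two values of $\zeta$, and that $r_j,\dots,r_{N-2}\in(0,1]$. Then

$$E_N\le\frac{4\varrho^{2(N-j)}}{r_j\cdots r_{N-2}}\,E_j.$$

**Proof.** We may take $j=0$. Redefine $r_k=1$ for $k\ge N-1$, which does not change $x_0,\dots,x_N$. Put $R_k=r_0\cdots r_{k-1}$. Let $J>N$ be such that $g_0,\dots,g_{J-1}\ne0$.

Lemma 3.1 gives certificates $m_k>0$ for $(g_k,p_k)$, $k<J$. With $z_k=1/m_k-\tau_k$, they satisfy

$$s(m_0-\zeta h_0)\ge0,\qquad sz_k\ge0,\qquad m_{k+1}=\frac{r_k}{z_k}+\zeta h_{k+1}\quad(k<J-1). \tag{3.2}$$

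Let $v=(v_0,\dots,v_{J-1})$ and $v_J=0$. For $k<J-1$,

$$\frac{(v_k-v_{k+1})^2}{\tau_k}-m_kv_k^2+\frac{v_{k+1}^2}{z_k}=\frac{m_k}{\tau_kz_k}\Big(z_kv_k-\frac{v_{k+1}}{m_k}\Big)^2.$$

For $k=J-1$, the first two terms on the left add up to $m_kz_kv_k^2/\tau_k$. We multiply these identities by $s/R_k$, sum them, and use (3.2). The two values of $\zeta$ give

$$(\ell/q)H\preceq G\preceq qLH,$$

where the tridiagonal matrix $G$ and the diagonal matrix $H$ are defined by

$$v^TGv=\sum_{k<J}\frac{(v_k-v_{k+1})^2}{\tau_kR_k},\qquad v^THv=\sum_{k<J}\frac{h_kv_k^2}{R_k}.$$

Now take $v_k=\sum_{i=k}^{J-1}\tau_iR_i$. Then $Gv=(1,0,\dots,0)^T$ and $v^TGv=v_0\le E_0$. Let $P$ be the Chebyshev polynomial of degree $N$ for $[\ell/q,qL]$, normalized by $P(0)=1$. On this interval $|P|\le2\varrho^N$.

Since $H^{-1}G$ is tridiagonal, the vector $\tilde v=P(H^{-1}G)v$ agrees with $v$ in all coordinates $k\ge N$. Therefore

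$$R_{N-1}(E_N-E_J)=\sum_{k=N}^{J-1}\tau_kR_k\le\tilde v^TG\tilde v\le4\varrho^{2N}E_0.$$

If the modified run stops, choose $J$ with $E_J=0$. Otherwise let $J\to\infty$, and note that $E_J\to0$. Indeed, if not, then $h_k$ is bounded. The inequality $\|p_{k+1}\|^2\le\|p_k\|^2+h_{k+1}$ then gives $\sum\tau_k=\infty$, contrary to $\sum\tau_k\le E_0$. $\square$

**Proof of Theorem 3.1.** We may assume that $N\ge2$ and $g_N\ne0$.

First we show that $(g_1,r_0p_0)$ has a certificate. This is clear if $r_0=0$. Otherwise, put $\tilde g=g_1-y_0/r_0$ and $\tilde p=r_0p_0$. Then

$$\tilde g^T\tilde p=-1,\qquad \tilde g+\frac{A\tilde p}{\tilde p^TA\tilde p}=g_1.$$

The convex function $r\mapsto\|rg_1-y_0\|$ is minimal at $r=\beta_0^{HS}/\beta_0^{FR}$, and $r_0$ lies between this point and $1$. Hence

$$\|\tilde g\|\|\tilde p\|=\|r_0g_1-y_0\|\|p_0\|\le\|g_0\|\|p_0\|\le1/\cos\varphi.$$

So Lemma 3.1(c) applies to $(\tilde g,\tilde p+\tilde g/\|\tilde g\|^2)$, and parts (a) and (b) give a certificate for $(g_1,r_0p_0)$. By the same two parts and induction, $(g_k,r_{k-1}p_{k-1})=(g_k,p_k+h_kg_k)$ has a certificate for $1\le k\le N$.

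If $r_k=1$ for all $k\ge1$, Lemma 3.2 gives (3.1) with $M=1$. This covers FR. It covers HS, for which $w_1=0$ by (2.5). By Lemma 2.2 and the condition $r_k\le1$, it also covers the case $w_1\le0$.

Now let $w_1>0$. Then $w_0>0$, and (2.3)-(2.5) give

$$L\sin\varphi/\cos^2\varphi\ge w_0\ge w_1\ge w_2\ge\dots\ge0.$$

Call a step $k\in\{1,\dots,N-1\}$ *fast* if $E_{k+1}\le\varrho^2E_k/4$, and *slow* otherwise. Divide the slow steps into maximal blocks of consecutive steps. There is at most one more block than there are fast steps. Cut the blocks further after each $k$ with $r_k<1/4$, and apply Lemma 3.2 to each piece. We obtain

$$\frac{E_N}{E_1}\le4\varrho^{2(N-1)}\prod_{k\text{ slow}}\min\Big\{4,\frac1{r_k}\Big\}\le4\varrho^{2(N-1)}\exp\Big(2\sum_{k\text{ slow}}(1-r_k)\Big). \tag{3.3}$$

Put $\tilde w=\ell\varrho^2/4$. For a slow step, $h_{k+1}\tau_k\le E_k/(\ell E_{k+1})\le1/\tilde w$. So (2.4) and (2.5) give

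$$(1-r_k)\tilde w\le(1-\theta_k)w_k\le w_k-w_{k+1},\qquad (1-r_k)w_k\le w_k-w_{k+1}.$$

It follows that

$$\sum_{k\text{ slow}}(1-r_k)\le2\sum_{k=1}^{N-1}\frac{w_k-w_{k+1}}{w_k+\tilde w}\le2\log\Big(1+\frac{w_1}{\tilde w}\Big)\le2\log M.$$

Together with (3.3), this proves (3.1). $\square$

## 4. Convergence Analysis

We write $v=(\bar v,\hat v)$, where $\bar v\in\mathbb R^{n-1}$ and $\hat v$ is the last coordinate. We make the following assumptions.

(i) $n\ge3$ and $A=\operatorname{diag}(B,\kappa)$, where $B$ is a fixed symmetric matrix with least eigenvalue $1$, and $\kappa\ge\|B\|$. The vector $g_0=(\bar g,\hat g)$ is fixed, $\hat g\ne0$, and $\bar g$ and $B\bar g$ are linearly independent. The start is $x_0=A^{-1}g_0$, $d_0=-g_0$.

(ii) The step $t_0$ is $1+u$ times the exact step, where $u\in(0,1)$ is fixed and $u\ne(\hat g^2-\|\bar g\|^2)/\|g_0\|^2$. All later line searches are exact, and there are no restarts.

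(iii) For a fixed $a\in(0,1/2]$, the weights satisfy $a\le\theta_0\le1$, and $a\le\theta_k\le1-a$ for $k\ge1$.

**Theorem 4.1.** Let (i) and (ii) hold. There are positive constants $c,C,\kappa_0$, depending only on $B,g_0,u,a$, such that the following statements hold for all $\kappa\ge\kappa_0$ and all $k\ge0$.

(a) For every sequence of weights satisfying (iii), the convex combination (2.1) gives

$$c\,(1-C/\kappa)^k\le f(x_k)\le C\,(1-1/\kappa)^k.$$

(b) HS and FR both give $f(x_k)\le C(1-c/\sqrt\kappa)^k$.

(c) The capped method, with weights satisfying (iii), gives $f(x_k)\le C\kappa^4(1-c/\sqrt\kappa)^k$.

The idea behind (a) comes from (2.5). The factors $\theta_k$ tend to reduce $|w_k|$, but the large eigenvalue keeps restoring it. So the product of the $r_k$ must compensate for the product of the $\theta_k$. The vector $p_k$ grows to length of order $\sqrt\kappa$ while $f$ is still of order one, and then Lemma 2.2 applies.

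We begin with the first two steps.

**Lemma 4.1.** Let (i) and (ii) hold. Let $\kappa\to\infty$ along a sequence on which $\theta_0,\theta_1\in[0,1]$ converge.

(a) The vectors $g_1,d_1$ converge, and $\lim g_1^Td_1<0$.

(b) If $\lim\theta_0>0$, then $g_2,d_2$ converge, $\bar g_2\to\bar g$, and $\bar d_2$ tends to a negative multiple of $\bar g$.

(c) If also $\lim\theta_1>0$, then $\lim w_2/\kappa<0$.

**Proof.** The number $\kappa t_0$ has a positive limit. So $g_1$ converges and $\bar g_1\to\bar g$. Also $g_1^Tg_0=-u\|g_0\|^2$. In the rest of this proof, vectors and parameters stand for their limits.

Put $F=\beta_0^{FR}$. Then $\beta_0^{HS}=(F+u)/(1+u)$. Since $\bar g_1=\bar g$ and $\hat g\hat g_1<0$, the vectors $g_0,g_1$ are not parallel, so $F>u^2$. Hence

$$0<\beta_0<\min\{F+u,\,F/u\},$$

because this holds for both $\beta_0^{HS}$ and $\beta_0^{FR}$. So $g_1^Td_1=-\|g_0\|^2(F-u\beta_0)<0$, which is (a).

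The HS direction is orthogonal to $y_0$, which lies on the last axis. Therefore

$$\bar d_1=-(1+\beta_0)\bar g,\qquad \hat d_1=-\theta_0(\hat g_1+F\hat g)=\theta_0u(\hat g+\hat g_1).$$

By (ii), $\hat g(\hat g+\hat g_1)=\hat g^2-\|\bar g\|^2-u\|g_0\|^2\ne0$. So $\theta_0>0$ gives $\hat d_1\ne0$. Then $\kappa t_1$ has a positive limit, $g_2$ converges, and $y_1$ is a nonzero vector on the last axis. From $g_2^Td_1=0$ we get

$$\beta_1^{HS}=\frac{\hat g_2}{\hat d_1}=\frac{(1+\beta_0)\|\bar g\|^2}{\hat d_1^{\,2}},\qquad \|g_2\|^2=\frac{\|\bar g\|^2\|d_1\|^2}{\hat d_1^{\,2}}.$$

Consequently,

$$\frac{\beta_1^{HS}}{\beta_1^{FR}}=\frac{(1+\beta_0)F}{F-2u\beta_0+\beta_0^2}>1.$$

Thus $\beta_1>0$ and $\bar d_2=-(1+\beta_1(1+\beta_0))\bar g$, which proves (b). By (2.3), the limit of $w_2/\kappa$ is

$$h_2(\hat d_2+\hat g_2)\hat d_2=h_2\beta_1(\beta_1-\beta_1^{HS})\hat d_1^{\,2}.$$

It is negative if $\theta_1>0$. $\square$

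The next lemma is a scalar inequality, which will handle all weights at once. Put

$$D=64a^{-4},\qquad c_0=\frac{a^2e^{-D}}{16D^2},\qquad U_{\min}=a^2c_0^2.$$

**Lemma 4.2.** Let $0<\mu<\alpha<1$, $\omega=1-\alpha$ and $\xi=\omega/\alpha$. Suppose that

$$\omega+\frac a2\mu\le\mu'\le\omega+\Big(1-\frac a2\Big)\mu,\qquad \xi'\ge\frac{a^2\alpha\omega}{16\mu'^2}. \tag{4.1}$$

Then $U=\xi\mu^3e^{-D\mu}$ and $U'=\xi'\mu'^3e^{-D\mu'}$ satisfy $U'\ge\min\{a^{-2}U,\,U_{\min}\}$.

**Proof.** We have $U'\ge(a^2/16)\,\alpha\omega\mu'e^{-D\mu'}$. If $\omega\le1/D$, then $\alpha\ge1/2$. Using $e^t\ge t^2/2$ for $t\ge0$, we get

$$\frac{U'}U\ge\frac{a^3}{128\mu^2}\,e^{Da\mu/2-1}\ge\frac{a^5D^2}{1024e}\ge a^{-2}.$$

If $\omega>1/D$, then $1/D<\mu'<1$, so $U'\ge c_0\alpha\ge c_0\sqrt U$. This is at least $a^{-2}U$ when $\sqrt U\le a^2c_0$, and at least $U_{\min}$ otherwise. $\square$

**Lemma 4.3.** Let (i)-(iii) hold. There are $c,\kappa_0>0$, depending only on $B,g_0,u,a$, such that for $\kappa\ge\kappa_0$ we have $w_2<0$, and

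$$E_N\ge c,\qquad S_N\ge c\kappa\qquad\text{for some }N\ge2.$$

**Proof.** Suppose not. Then there is a sequence of runs, with $\kappa\to\infty$, whose $i$-th member violates the conclusion for $c=1/i$. We pass to a subsequence on which every $\theta_k$ converges. It suffices to find one $c>0$ that works for all large $\kappa$ in this subsequence.

By Lemma 4.1 we may assume that $w_2<0$. Then $w_k<0$ and $r_k\ge1$ for all $k\ge2$, and the run never stops. For $k\ge2$, put

$$W_k=-w_k/\kappa,\qquad \Theta_k=\theta_2\cdots\theta_{k-1},\qquad R_k=r_2\cdots r_{k-1}.$$

By (2.5), and by completing the square in $d_k$ in (2.3),

$$W_k=W_2\Theta_kR_k,\qquad 0<W_k\le1/4. \tag{4.2}$$

Write $\|v\|_B^2=v^TBv$. Since $E_k\le E_0$, there is a constant $\Gamma\ge1$ which bounds $\|\bar x_k\|$ and $\|\bar g_k\|_B$ in all runs. We denote

$$\mu_k=-\hat g_k\hat p_k,\qquad \nu_k=\hat g_{k+1}\hat p_k,\qquad \alpha_k=\mu_k+\nu_k=\kappa\tau_k\hat p_k^2,$$

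$$\omega_k=1-\alpha_k=\tau_k\|\bar p_k\|_B^2,\qquad \eta_k=\frac1{\kappa\tau_k},$$

$$\chi_k=h_{k+1}\|\bar g_{k+1}\|^2,\qquad \tilde\chi_k=h_{k+1}\bar g_{k+1}^T\bar g_k.$$

When $\hat p_k\ne0$, we also put

$$\xi_k=\frac{\omega_k}{\alpha_k}=\frac{\|\bar p_k\|_B^2}{\kappa\hat p_k^2},\qquad U_k=\xi_k\mu_k^3e^{-D\mu_k},\qquad Z_k=\kappa\Theta_k^2U_k.$$

In that case, (2.2)-(2.4) give the identities

$$W_k=\mu_k\nu_k/\alpha_k-\eta_k\,\bar g_{k+1}^T\bar g_k, \tag{4.3}$$

$$r_k\nu_k=\nu_k+(1-\theta_k)(\mu_k-\mu_k\chi_k-\nu_k\tilde\chi_k), \tag{4.4}$$

$$\mu_{k+1}=1-\chi_k-r_k\nu_k,\qquad \nu_k\hat p_{k+1}=-\mu_{k+1}\hat p_k. \tag{4.5}$$

We use the exterior product, with $\|v\wedge v'\|^2=\|v\|^2\|v'\|^2-(v^Tv')^2$. By (2.2),

$$\frac{\bar p_{k+1}}{R_{k+1}}=\frac{\bar p_k}{R_k}-\frac{h_{k+1}}{R_{k+1}}\bar g_{k+1},\qquad
\frac{\bar x_{k+1}\wedge\bar p_{k+1}}{R_{k+1}}=\frac{\bar x_k\wedge\bar p_k}{R_k}-\frac{h_{k+1}}{R_{k+1}}\,\bar x_{k+1}\wedge\bar g_{k+1}. \tag{4.6}$$

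*Part 1: limits for fixed $k$.* A star denotes a limit along the subsequence. We claim that, for each $k\ge2$, the vectors $g_k,p_k$ converge, $\bar g_k^*=\bar g$, and $W_k^*>0$.

For $k=2$ this is Lemma 4.1. If it holds for $k$, then $\hat p_k^*\ne0$ by (2.3), and $\kappa\tau_k\to(\hat p_k^*)^{-2}$. So $g_{k+1}$ converges, with $\bar g_{k+1}^*=\bar g\ne0$. Then $r_k$ and $p_{k+1}$ converge, and $W_{k+1}^*\ge aW_k^*$. The claim follows.

In the limit, $\alpha_k^*=1$ and $\chi_k^*=\tilde\chi_k^*>0$. By (4.3), $\mu_k^*(1-\mu_k^*)\ge W_k^*$. By (4.4) and (4.5), $\mu_{k+1}^*=\theta_k^*(\mu_k^*-\chi_k^*)$. Therefore

$$a^{k-2}W_2^*\le W_k^*\le\mu_k^*\le(1-a)^{k-2}.$$

It follows that $|\hat p_{k+1}^*/\hat p_k^*|=\mu_{k+1}^*/(1-\mu_k^*)\to0$. So $\hat p_k^*$ tends to zero faster than every geometric sequence. In particular, the numbers $h_{k+1}^*\le(\hat p_k^*/\nu_k^*)^2$ have a finite sum.

By Lemma 4.1 and (4.6), $\bar p_k^*/R_k^*=-b_k\bar g$, where the sequence $b_k$ is positive, increasing and bounded. Also $\bar x_k^*=B^{-1}\bar g$ is not parallel to $\bar g$. Hence there is $c_1\in(0,1/2]$ such that

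$$\|\bar x_k^*\wedge\bar p_k^*\|\ge3c_1R_k^*,\qquad \|\bar p_k^*\|_B\le\frac{R_k^*}{3c_1}\qquad\text{for all }k\ge2. \tag{4.7}$$

Since $\eta_k^*=(\hat p_k^*)^2$, the decay of $\hat p_k^*$ also gives

$$\eta_k^*/(W_k^*)^3\to0,\qquad Z_k^*\to\infty\qquad(k\to\infty). \tag{4.8}$$

*Part 2: one step for finite $\kappa$.* Put $\gamma=ac_1/(32\Gamma^2)$. We call an index $k$ *regular* if $\eta_k\le\gamma W_k^3$ and

$$\|\bar x_k\wedge\bar p_k\|\ge c_1R_k,\qquad \|\bar p_k\|_B\le R_k/c_1. \tag{4.9}$$

Note that (4.9) alone implies

$$E_k\ge\|\bar x_k\|^2\ge c_1^4,\qquad S_k\ge c_1^2R_k^2,\qquad \|\bar p_k\|_B\ge c_1/\Gamma. \tag{4.10}$$

Let $k$ be regular. Then $\Gamma^2\eta_k\le W_k/2$. We have $\hat p_k\ne0$, since otherwise $\hat g_{k+1}=\hat g_k$ and $W_k\le\Gamma^2\eta_k$. By (4.3),

$$W_k/2\le\mu_k\nu_k/\alpha_k\le3W_k/2. \tag{4.11}$$

Since $\mu_k+\nu_k=\alpha_k\in(0,1)$, both $\mu_k$ and $\nu_k$ lie in $[W_k/2,\alpha_k)$. Hence

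$$h_{k+1}\le\hat g_{k+1}^{-2}=\alpha_k\eta_k/\nu_k^2\le4\gamma W_k\le8\gamma\mu_k. \tag{4.12}$$

So $\chi_k$ and $|\tilde\chi_k|$ are at most $a\mu_k/4$. Now (4.4) and (4.5) give

$$r_k\nu_k\ge a\alpha_k/2,\qquad |\mu_{k+1}-\omega_k-\theta_k\mu_k|\le a\mu_k/2. \tag{4.13}$$

In particular, $\mu_{k+1}>0$ and $\hat p_{k+1}\ne0$.

Further, $h_{k+1}\|\bar g_{k+1}\|_B\le\gamma\Gamma\le\|\bar p_k\|_B/2$. Therefore $\|\bar p_{k+1}\|_B\ge r_k\|\bar p_k\|_B/2$, and

$$\xi_{k+1}\ge\frac{\xi_k(r_k\nu_k)^2}{4\mu_{k+1}^2}\ge\frac{a^2\alpha_k\omega_k}{16\mu_{k+1}^2}. \tag{4.14}$$

By (iii), (4.13) and (4.14), the conditions (4.1) hold. Lemma 4.2 and $\Theta_{k+1}\ge a\Theta_k$ then show that

$$Z_{k+1}\ge Z_k\qquad\text{or}\qquad U_{k+1}\ge U_{\min}. \tag{4.15}$$

From $W_{k+1}=\theta_kr_kW_k$, (4.11) and (4.13), we get

$$W_{k+1}\ge a^2\mu_k/3. \tag{4.16}$$

From (4.14) and $\mu_{k+1}<1$, we get $\omega_{k+1}=\xi_{k+1}/(1+\xi_{k+1})\ge a^2\mu_k\omega_k/32$. Since $U_k\le\omega_k\mu_k^2$, it follows that $\omega_{k+1}W_{k+1}\ge a^4U_k/96$. If (4.9) also holds at $k+1$, then (4.2) yields

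$$\frac{\eta_{k+1}}{W_{k+1}^3}=\frac{\|\bar p_{k+1}\|_B^2}{\kappa\omega_{k+1}W_{k+1}^3}\le\frac1{c_1^2W_2^2\,\kappa\Theta_{k+1}^2\,\omega_{k+1}W_{k+1}}\le\frac{96}{a^6c_1^2W_2^2Z_k}. \tag{4.17}$$

*Part 3: induction.* Put $\tilde Z=384/(a^6c_1^2\gamma(W_2^*)^2)$. By (4.8), we can fix $k_0$ such that

$$\eta_{k_0}^*<\gamma(W_{k_0}^*)^3,\qquad Z_{k_0}^*>\tilde Z,\qquad \Gamma^2(1-a)^{k_0-2}/a\le c_1.$$

For all large $\kappa$ in the subsequence, $W_2\ge W_2^*/2$, the index $k_0$ is regular, and $Z_{k_0}\ge\tilde Z$. By (4.7), we may also assume that (4.9) holds at $k_0$ with $2c_1$ in place of $c_1$.

Suppose that $k_0,\dots,k$ are regular. For these indices $j$, (4.12) and (4.2) give

$$h_{j+1}/R_{j+1}\le W_j/R_j\le(1-a)^{j-2}.$$

So each of the two quotients in (4.6) changes by at most $c_1$ between $k_0$ and $k+1$, in the norms used in (4.9). Hence (4.9) holds at $k+1$. If in addition $Z_k\ge\tilde Z$, then $k+1$ is regular by (4.17).

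By Lemma 2.2, $E_k\to0$. So, by (4.10), not all $k\ge k_0$ are regular. Hence there is a first index $j>k_0$ with $Z_j<\tilde Z$. The indices $k_0,\dots,j$ are regular, and (4.9) holds at $N=j+1$.

Since $Z_j<Z_{j-1}$, (4.15) gives $U_j\ge U_{\min}$. Using the definition of $Z_j$, (4.16) and $U_j\le\mu_j^2$, we obtain

$$\Theta_N^2\le\frac{\tilde Z}{\kappa U_{\min}},\qquad W_N\ge\frac{a^2}3\sqrt{U_{\min}}. \tag{4.18}$$

By (4.2), $R_N^2\ge c_2\kappa$, where $c_2>0$ does not depend on $\kappa$. Now (4.10) gives $E_N\ge c_1^4$ and $S_N\ge c_1^2c_2\kappa$. This is the required contradiction. $\square$

**Proof of Theorem 4.1.** The values $f(x_k)$ decrease, and $f(x_0)$ is bounded independently of $\kappa$.

(a) From the index $2$ on, the run is exact, and $w_2<0$. The upper bound follows from Lemma 2.2. Let $N$ and $c$ be as in Lemma 4.3. Then $E_k\ge c$ for $k\le N$. For large $\kappa$, (2.6) gives $E_{k+1}\ge(1-4/(c\kappa))E_k$ for all $k\ge N$. This proves the lower bound.

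(b) The HS iterates do not change when $d_1$ is multiplied by a positive number. So we may regard them as an exact run starting at $x_1$. By Lemma 4.1(a), its initial angle stays away from $\pi/2$ as $\kappa\to\infty$. For FR, the same holds at $x_2$ by Lemma 4.1(b). In both cases we apply Theorem 3.1 with $M=1$.

(c) The capped parameter has the form (2.1), with first weight at least $a$. By Lemma 4.1(b) and compactness of $[a,1]\times[0,1]$, the ratio $\|d_2\|/\|g_2\|$ is bounded for large $\kappa$, uniformly in the weights. Theorem 3.1 applies from $x_2$, with a fixed $\varphi$ and $M=O(\kappa)$. $\square$

## 5. Comparisons on a Test Problem

The comparisons in this section are consequences of the proofs above; no computations are reported. Take

$$A=\operatorname{diag}(1,2,\kappa),\qquad g_0=(1,1,1)^T.$$

Then (i) holds, and every $u\in(0,1)$ is allowed in (ii). The strong Wolfe conditions are

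$$f(x_{k+1})-f(x_k)\le\delta t_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{5.1}$$

All steps satisfy them if $u\le\min\{\sigma,1-2\delta\}$. For large $\kappa$ and small $\varepsilon$, Theorem 4.1 gives the following numbers of iterations needed to reach $f(x_k)\le\varepsilon$.

| Method, without restarts | Iterations |
|---|---|
| HS | $O(\sqrt\kappa\log(1/\varepsilon))$ |
| FR | $O(\sqrt\kappa\log(1/\varepsilon))$ |
| Convex combination, any weights in $[a,1-a]$ | $\Theta(\kappa\log(1/\varepsilon))$ |
| Capped method, the same weights | $O(\sqrt\kappa\log(\kappa/\varepsilon))$ |

Next we consider the weight of [5]. It is the projection onto $[0,1]$ of

$$\theta_k^{NT}=\frac{t_k\,g_{k+1}^Td_k}{(\beta_k^{HS}-\beta_k^{FR})\,y_k^Td_k}, \tag{5.2}$$

and it is zero if the denominator vanishes. This weight is zero at exact steps, so it does not satisfy (iii). However, small line search errors produce the same slow behavior.

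**Corollary 5.1.** Let $0<\delta<\sigma<1/2$. There are $c,C>0$ with the following property. For every large $\kappa$, there are a strictly convex quadratic in three variables with condition number $\kappa$, and an unrestarted run with $d_0=-g_0$ and the weight of [5], such that all steps satisfy (5.1), all but finitely many are exact, and

$$f(x_k)\ge c\,(1-C/\kappa)^kf(x_0)\qquad\text{for all }k.$$

**Proof.** Take $B=\operatorname{diag}(1,2)$, $g_0=(1,1,3)^T$ and $0<u<\min\{\sigma,1-2\delta\}$. As a reference, use the run of Section 4 with $\theta_0=1$ and $\theta_k=1/2$ for $k\ge1$. Since $u<7/11$, we have $F<1$ in the proof of Lemma 4.1. That proof and (2.5) show that $\beta_k^{HS}>\beta_k^{FR}$ for all $k$, when $\kappa$ is large. Fix such a $\kappa$, and take $N$ from Lemma 4.3.

Now multiply $f$ by $\lambda>0$. Given the weights and the relative line search errors $u_k$, this changes neither the iterates nor the parameters (1.2). If $t_k^{\rm ex}$ is the exact step for the unscaled function, (5.2) becomes

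$$\theta_k^{NT}=\frac{u_kt_k^{\rm ex}}{\lambda(\beta_k^{HS}-\beta_k^{FR})}.$$

For small $\lambda$, the choice $u_0=u$ gives $\theta_0=1$. For $k=1,\dots,N-1$ in turn, the intermediate value theorem gives $u_k\in(0,\sqrt\lambda)$ with $\theta_k^{NT}=1/2$. Indeed, for such errors the unscaled quantities tend to those of the reference run as $\lambda\to0$. So $\theta_k^{NT}$ varies continuously from $0$ to a value of order $\lambda^{-1/2}$. These steps satisfy (5.1).

From the index $N$ on, take exact steps. The method is then HS, so we may rescale $d_N$ to obtain an exact run. For small $\lambda$, continuity gives $w_N<0$, $E_N\ge c/2$ and $S_N\ge c\kappa/2$ for the unscaled function. Lemma 2.2 completes the proof. $\square$

The complete algorithm of [5] also restarts when $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$, and our lower bounds do not apply to it. In fact, this test is triggered in the runs of Theorem 4.1(a) for all large $\kappa$. Otherwise we would have $r_k\le1+0.2(1-\theta_k)\le\theta_k^{-1/5}$ for all $k\ge2$. Then (4.2) would give $W_N\le\Theta_N^{4/5}$, contrary to (4.18). So on these problems the test detects a loss of speed which neither HS nor FR suffers. We do not know whether it secures the order $\sqrt\kappa$ for all weights on every quadratic.

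## References

[1] N. Andrei, Another hybrid conjugate gradient algorithm for unconstrained optimization, Numer. Algorithms, 47 (2008), 143-156.

[2] N. Andrei, Accelerated hybrid conjugate gradient algorithm with modified secant condition for unconstrained optimization, Numer. Algorithms, 54 (2010), 23-46.

[3] H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, IBM J. Res. Develop., 16 (1972), 431-433.

[4] S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[5] S. S. Djordjevic, New hybrid conjugate gradient method as a convex combination of HS and FR methods, Journal of Applied Mathematics and Computation, 2, 9 (2018), 366-378.

[6] R. Fletcher, C. Reeves, Function minimization by conjugate gradients, Comput. J., 7 (1964), 149-154.

[7] J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim., 2 (1992), 21-42.

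[8] A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, Linear Algebra Appl., 113 (1989), 7-63.

[9] M. R. Hestenes, E. L. Stiefel, Methods of conjugate gradients for solving linear systems, J. Research Nat. Bur. Standards, 49 (1952), 409-436.

[10] Y. F. Hu, C. Storey, Global convergence result for conjugate gradient methods, J. Optim. Theory Appl., 71 (1991), 399-405.

[11] J. Moser, A. P. Veselov, Discrete versions of some classical integrable systems and factorization of matrix polynomials, Comm. Math. Phys., 139 (1991), 217-243.

[12] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[13] M. J. D. Powell, Some convergence properties of the conjugate gradient method, Math. Programming, 11 (1976), 42-49.

[14] M. J. D. Powell, Restart procedures for the conjugate gradient method, Math. Programming, 12 (1977), 241-254.

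[15] D. Touati-Ahmed, C. Storey, Efficient hybrid conjugate gradient techniques, J. Optim. Theory Appl., 64 (1990), 379-397.
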